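\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bits}{\mathrm{Bits}}

\begin{document}
\title{Collaborative Reasoning across Decentralized Knowledge Bases:
Relation Spectrum and Graph-wise Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated graph convolutional networks (GCNs) let edge servers train a shared
model on decentralized knowledge bases, but local training ignores the relations
that connect different servers. Xiao, Sun, Shi and Niyato bounded the error of
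such training using a divergence $\cD$ between local and global adjacency
matrices. Their guarantee concerns the average of the local losses, and their
algorithm does not in general reach the optimum of the complete graph. We
determine how much communication is needed to reach that optimum. We introduce
the relation spectrum $\tau_1\ge\tau_2\ge\cdots$, a sequence of optimally weighted
singular values of the discarded adjacency blocks. For two-layer GCNs with smooth,
strongly convex losses, a correction of $\tilde O(m)$ messages per round gives a
convergence bound against the complete-graph optimum, with $\tau_m^2/m$ in the role
of $\cD$. We then prove that, for every partitioned graph, excess loss $\eps$ costs
$\tilde\Theta(\min\{m:\tau_m^2/m\le\eps\})$ bits. The lower bound holds for all
randomized interactive protocols. Up to logarithms, this cost never exceeds the
Monte Carlo cost $1/\eps$. It is at most $1/\sqrt\eps$ on dense graphs, and it is
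polylogarithmic when the discarded blocks have bounded rank.
\end{abstract}

\begin{IEEEkeywords}
Collaborative reasoning, federated graph learning, missing relations,
convergence bound, communication complexity.
\end{IEEEkeywords}

\section{Introduction}

In 1979, Yao asked how many bits two parties must exchange to evaluate a function
of their joint data \cite{yao79}. Collaborative reasoning at the network edge poses
the same question for learning. Each edge server stores part of a knowledge graph,
and the loss at one entity depends on related entities that may be stored
elsewhere.

Xiao et al. \cite{xiao} train a two-layer GCN in this setting with federated
averaging (FedAvg) \cite{mcmahan}, after dropping all cross-server relations.
Let $F=\sum_k\gamma_kF_k$ be the average of the resulting local losses, with
minimizer $w^*$ and minimum $F^*$. Suppose each $F_k$ is $L$-smooth and
$\mu$-strongly convex, local gradients have second moment at most $\sigma_L^2$,
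and models are averaged every $E$ steps. With $\kappa=L/\mu$ and
$\zeta=\max\{8\kappa,E\}$, their main result \cite[Theorem 3]{xiao}, in the form
derived in its proof, is
\begin{gather}
\mE F(\bar w_T)-F^*\le\frac{2\kappa}{\mu(\zeta+T-1)}
\Big(\Omega+\frac{2L_p}{N}\cD\Big),\label{eq:old}\\
\Omega=4\big(1+2(E-1)^2\big)\sigma_L^2+4L\rho
+\tfrac14\mu^2\zeta\|w_1-w^*\|^2.\nonumber
\end{gather}
Here $N$ counts the entities, $\rho=F^*-\sum_k\gamma_k\min F_k$, $L_p$ is a
Lipschitz constant, and $\cD$ compares local and global two-hop feature Gram
matrices.

Three difficulties remain. First, $F$ is not the loss of the complete knowledge
base. Its minimizer can be suboptimal by an amount that no number of iterations
removes. Second, restoring the missing relations is expensive. Exact exchange
requires messages for every boundary entity, and sampling reduces the squared
error only in inverse proportion to the number of samples. Finally,
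(\ref{eq:old}) has no converse, so it does not identify which property of a
partition makes collaboration hard.

In this paper we show that one sequence of numbers attached to the partition
governs the cost of the missing relations. Our contributions are the following.
\begin{itemize}
\item[(1)] {\em New measure of missing relations:} We define the relation spectrum
$(\tau_m)$. We estimate the complete-graph gradient with mean squared error
$O(\tau_m^2/m)$ from $\tilde O(m)$ messages, for any graph size and any degrees
(Theorem \ref{th:est}).

\item[(2)] {\em Convergence to the global optimum:} Keeping the local steps and
learning rate of \cite{xiao}, we add one correction at each aggregation. We obtain
a bound of the form (\ref{eq:old}) for the loss of the complete graph
(Theorem \ref{th:conv}). A special case implies (\ref{eq:old}) up to an absolute
constant.

\item[(3)] {\em Optimality for every graph:} For each partitioned graph, the
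spectrum determines the number of bits needed to reach a given accuracy, up to
logarithmic factors and among all protocols (Theorem \ref{th:bits}).
\end{itemize}

Section \ref{sec:rel} discusses earlier work. Sections \ref{sec:model} and
\ref{sec:prob} define the model and the problem. Section \ref{sec:main} states the
results, Section \ref{sec:ex} evaluates them on examples, and
Section \ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

\noindent{\bf Federated Averaging:}
The proof of (\ref{eq:old}) builds on Li et al. \cite{li}. Sharper upper bounds
appear in \cite{stich,koloskova}, and lower bounds under several heterogeneity
conditions in \cite{woodworth,glasgow,patel24,patel26}. These works minimize an
average of functions that each server can evaluate alone, so missing relations
do not arise. We use the virtual iterates of \cite{stich} and claim no novelty for
the terms of our bound that do not involve the graph.

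\noindent{\bf Federated Graph Learning:}
The closest work is FedGCN \cite{fedgcn}, from which $\cD$ originates. It removes
the information loss by exchanging aggregated features for all relevant boundary
entities. Ramezani et al. \cite{llcg} analyze the residual error of local training
and correct it at a server that can read the entire graph. We borrow their idea of
correcting at aggregation time. Other methods sample boundary entities \cite{bns},
exchange moving averages of embeddings \cite{guo}, or use spectral information
about the Laplacian \cite{fedlap}. The analyses in \cite{fedgcn,llcg} allow
nonconvex losses, which ours does not. We know of no earlier lower bound for this
problem that covers all protocols and is attained graph by graph.

\noindent{\bf Estimation and Communication:}
Multilevel Monte Carlo \cite{giles,blanchet} estimates nested expectations and
their gradients to mean squared error $\eps$ from about $1/\eps$ samples
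\cite{hu,syed,sen}. We use it as a subroutine. Computing a low-rank part exactly
and sampling the remainder is also an established idea \cite{krieg,hutch}.
Our converse reduces from Gap-Hamming \cite{cr}. Its change of weights and
truncation are adapted from proofs of Grothendieck's theorem \cite{pisier}.
Gopalan et al. \cite{gopalan} give protocols that beat sampling, and spectral
lower bounds, for bilinear forms in two probability distributions. Our inputs
are instead bounded entrywise, and our bounds match for each adjacency matrix.

\section{Edge Networks with Decentralized Knowledge Bases}\label{sec:model}

The network has the following components.
\begin{itemize}
\item[(1)] {\bf Knowledge Graph:} The $N$ entities are partitioned into
$\cV_1,\dots,\cV_K$, with $n_k=|\cV_k|\ge1$ and $\gamma_k=n_k/N$. The adjacency
matrix $A$ is nonnegative, with row and column sums at most one. Any other
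constant bound can be absorbed into the layers below. Write $A_{kl}$ for the block
on $\cV_k\times\cV_l$ and $\tilde A$ for the block diagonal part of $A$. The
discarded weight per entity is
$\beta=N^{-1}\sum_{i,j}(A-\tilde A)_{ij}\le1$.

\item[(2)] {\bf Edge Servers:} Server $k$ alone holds the attributes $x_i$
(features and labels) of the entities $i\in\cV_k$, where $\|x_i\|\le1$. As in
\cite{fedgcn}, it knows the relations incident to its own entities. Thus $A_{kl}$
is known to servers $k$ and $l$.

\item[(3)] {\bf Coordinator:} It holds no attributes. It aggregates the local
models and outputs the final one.
\end{itemize}

\section{Relation Spectrum and Problem Formulation}\label{sec:prob}

\subsection{Relation Spectrum}

Let $\varsigma_m(\cdot)$ denote the $m$th largest singular value, equal to zero
beyond the rank. Let $D_p$ be the diagonal matrix with diagonal $p$.

\begin{definition}
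For a matrix $M$, set
\[
\tau_m(M)=\inf_{p,q}\ \varsigma_m\big(D_p^{-1/2}MD_q^{-1/2}\big),
\]
where $p$ and $q$ range over strictly positive probability vectors on the rows and
columns. The {\em relation spectrum} of the partitioned graph and its
{\em critical index} at accuracy $\eps$ are
\[
\tau_m=\sum_{k\ne l}\tau_m(A_{kl}/N),\qquad
m_\eps=\min\{m\ge1:\tau_m^2/m\le\eps\}.
\]
\end{definition}

By Grothendieck's factorization theorem \cite{pisier}, $\tau_m(M)$ is within an
absolute factor of the cut-norm distance from $M$ to the matrices of rank below
$m$. Our proofs do not use this interpretation.

\begin{proposition}\label{pr:basic}
(a) The sequence $\tau_m$ is nonincreasing, and $\tau_m=0$ exactly when all
off-diagonal blocks have rank below $m$.
(b) $\tau_m\le\min\{\beta,\|A-\tilde A\|_F/\sqrt m\}$.
(c) $m_\eps\le\min\{N,\lceil1/\eps\rceil\}$, and $m_{\eps/Q}\le Qm_\eps$ for every
integer $Q\ge1$.
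\end{proposition}
\begin{IEEEproof}
Part (a) holds because the weighting preserves rank and cannot decrease singular
values. For $M\ge0$ we have
$|u^TMv|^2\le(\sum M_{ij}u_i^2)(\sum M_{ij}v_j^2)$. Letting $p,q$ approach the
normalized marginals of $M$ gives $\tau_1(M)\le\sum M_{ij}$. Uniform $p,q$ give
\begin{equation}
\tau_m(A_{kl}/N)\le\sqrt{\gamma_k\gamma_l}\,\varsigma_m(A_{kl})
\le\sqrt{\gamma_k\gamma_l/m}\,\|A_{kl}\|_F.\label{eq:unif}
\end{equation}
Summing over blocks, with Cauchy--Schwarz in the second case, proves (b).
Part (c) follows from (a) and (b).
\end{IEEEproof}

\subsection{Problem Formulation}

For a family of vectors $v=(v_j)$, write $(Av)_i=\sum_jA_{ij}v_j$. A two-layer GCN
with parameter $w$ defines
\begin{equation}
h_j=\phi_1\big(w,x_j,(Ax)_j\big),\qquad
F_k^\circ(w)=R_k(w)+\frac1{n_k}\sum_{i\in\cV_k}\phi_2\big(w,x_i,(Ah)_i\big).
\label{eq:gcn}
\end{equation}
The scalar map $\phi_2$ combines the output layer and the loss, and $R_k$ is a
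regularizer. The model $(\phi_1,\phi_2,R_1,\dots,R_K)$ is public. Both layers may
read the entity's own attributes.

Replacing $A$ by $\tilde A$ in (\ref{eq:gcn}) gives the local loss $F_k$. Our goal
is to minimize the complete-graph loss $F^\circ=\sum_k\gamma_kF_k^\circ$, whose
minimizer we call $w^\circ$.

\begin{assumption}\label{as:smooth}
Every $F_k$ and $F_k^\circ$ is $L$-smooth.
\end{assumption}
\begin{assumption}\label{as:convex}
Every $F_k$ and $F_k^\circ$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{as:grad}
Given the past, the stochastic gradients $g_t^k$ at the local iterates $w_t^k$ are
independent across servers and have means $\nabla F_k(w_t^k)$. They satisfy
$\mE\|g_t^k\|^2\le\sigma_L^2$ and
$\mE\|g_t^k-\nabla F_k(w_t^k)\|^2\le\sigma^2\le\sigma_L^2$.
\end{assumption}
\begin{assumption}\label{as:layer}
For all $w$ and all $x,a$ in the unit balls, $\|\phi_1(w,x,a)\|\le1$. Both layers
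are continuously differentiable in $(w,a)$. In Frobenius norm, their Jacobians are
bounded by some $B\ge1$ and are $B$-Lipschitz in $a$.
\end{assumption}

The first three are the conditions of \cite{xiao}, written for stochastic
gradients and imposed also on the complete-graph losses. The fourth is our
Lipschitz condition on the GCN. It holds, for example, for sigmoid or softmax
layers with smoothly clipped weights and a smooth loss, after rescaling.

Let $\delta$ be the least common Lipschitz constant of the maps
$\nabla F_k^\circ-\nabla F_k$. Then $\delta\le L$, and $\delta=0$ if $\beta=0$.

\section{Spectrum-based Collaborative Reasoning}\label{sec:main}

\subsection{Architecture Overview}

In each round the servers jointly estimate $\nabla F^\circ$ at the shared model.
They first evaluate the GCN with low-rank approximations of the off-diagonal
blocks, and then sample the error of this evaluation. The weights that define
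$\tau_m$ supply both the approximations and the sampling probabilities.

Fix $w$ and define
\[
\Phi_j(a)=(\phi_1,\partial_w\phi_1)(w,x_j,a),\qquad
\Psi_i(u,J)=\partial_w\phi_2(w,x_i,u)+\partial_a\phi_2(w,x_i,u)J
\]
on the convex sets $\{\|a\|\le1\}$ and $\{\|u\|\le1,\|J\|_F\le B\}$. Extend both
maps by first projecting onto these sets. They are then bounded and Lipschitz
everywhere, with constants depending only on $B$. With $z_j=\Phi_j((Ax)_j)$, the
chain rule gives
\begin{equation}
\nabla F^\circ(w)=\sum_k\gamma_k\nabla R_k(w)+\frac1N\sum_i\Psi_i((Az)_i).
\label{eq:chain}
\end{equation}
A {\em message} consists of one vector of the size of $x_j$ or $z_j$, together
with at most one index and one weight. We count communication only. Each estimate
also uses a pass of every server over its own graph.

\subsection{Estimating the Complete-graph Gradient}

The estimator takes integers $m,\nu\ge1$ and a number $\tau\ge\tau_m$. If
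$\tau=0$, we set $\hat A=A$ and perform only Step 2, which is then exact.

\subsubsection{Factorization and Weights}
For $k\ne l$, let $\theta_{kl}=\tau_m(A_{kl}/N)+\tau/K^2$, so that
$\sum_{k\ne l}\theta_{kl}\le2\tau$. By a fixed rule and without communicating,
servers $k$ and $l$ choose $p=p^{kl}$, $q=q^{kl}$ and a matrix $\hat A_{kl}$ of
rank below $m$ such that
\begin{equation}
\big\|D_p^{-1/2}(A_{kl}-\hat A_{kl})D_q^{-1/2}\big\|_{\rm op}\le N\theta_{kl}.
\label{eq:fact}
\end{equation}
A truncated singular value decomposition provides these. Put
$\hat A_{kk}=A_{kk}$. For $i\in\cV_k$ and $1\le l\le K$, define
\[
b_i=\Big\lceil\frac N\tau\sum_{l\ne k}\theta_{kl}p_i^{kl}\Big\rceil,\qquad
\omega_{il}=\frac1K\Big\lceil K\sum_{j\in\cV_l}A_{ij}b_j\Big\rceil,\qquad
\omega_i=b_i+\sum_l\omega_{il},
\]
and let $\omega=\sum_i\omega_i$. Server $k$ can compute the share $b_i$ of
$\omega_i$, and server $l$ can compute the share $\omega_{il}$.

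\subsubsection{Low-rank Pass}
The servers compute
\[
\hat a=\hat Ax,\qquad \hat z_j=\Phi_j(\hat a_j),\qquad \hat a'=\hat A\hat z,\qquad
G_0=\sum_k\gamma_k\nabla R_k(w)+\frac1N\sum_i\Psi_i(\hat a_i').
\]
To apply $\hat A_{kl}$ to a family $v$, write $\hat A_{kl}=PW^T$, where $W$ has
fewer than $m$ orthonormal columns. Server $l$ sends $W^Tv$ to server $k$.

\subsubsection{Residual Probes}
Define
\[
r=(A-\hat A)x,\qquad r'=(A-\hat A)\hat z,\qquad
e_j=\Phi_j(\hat a_j+r_j)-\hat z_j=z_j-\hat z_j.
\]
The owner of an entity obtains its value of $r$, $r'$ or $e$ with $O(K)$ messages,
by asking each other server for its partial sum. A probe proceeds as follows.
\begin{itemize}
\item Draw $i$ with probability $\omega_i/\omega$. To do this, draw a server in
proportion to the total of its shares, and let it draw $i$ in proportion to its
share. The owner of $i$ collects $r_i'$ and all $\omega_{il}$.
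\item Draw a level $\ell\in\{0,\dots,\nu\}$ with probability $2^{-\ell-1}$. With
the remaining probability, return $Z=0$.
\item Generate $2^\ell$ independent copies of a vector $U$ that equals
$\omega_ie_j/b_j$ with probability $A_{ij}b_j/\omega_i$ and is zero otherwise.
For each copy, the owner selects server $l$ with probability
$\omega_{il}/\omega_i$. That server selects $j$ with probability
$A_{ij}b_j/\omega_{il}$.
\item Let $\bar U_\ell$ be the mean of the first $2^\ell$ copies, and let
$f_i(u)=\Psi_i(\hat a_i'+r_i'+u)-\Psi_i(\hat a_i')$. With
$\Delta_0=f_i(\bar U_0)$ and
$\Delta_\ell=f_i(\bar U_\ell)-f_i(\bar U_{\ell-1})$ for $\ell\ge1$, return
\[
Z=\frac{\omega}{N\omega_i}\,2^{\ell+1}\Delta_\ell.
\]
\end{itemize}
The estimate $G(w)$ is $G_0$ plus the mean of $m\nu$ independent probes.

\begin{theorem}\label{th:est}
Under Assumption \ref{as:layer}, computing $G(w)$ takes $O(K^2m+Km\nu^2)$
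messages in expectation, and
\[
\|\mE G(w)-\nabla F^\circ(w)\|^2\le C2^{-\nu}\tau^2,\qquad
\mE\|G(w)-\mE G(w)\|^2\le C\tau^2/m,
\]
where $C$ depends only on $B$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{ap:est}.
\end{IEEEproof}

\subsection{Multi-server Training with Corrected Aggregation}

Let $T$ be a multiple of $E$, and put $S=\zeta+T$ and $\eta_t=2/(\mu(\zeta+t))$.
Use the estimator with $\tau=\tau_m$ and $\nu=\lceil\log_2(mS)\rceil$. Starting
from $\bar w_1=w_1$, a round with steps $t_0,\dots,t_1=t_0+E-1$ has three parts.
\begin{itemize}
\item[(1)] Each server sets $w_{t_0}^k=\bar w_{t_0}$ and takes $E$ steps
$w\leftarrow w-\eta_tg_t^k$, ending at a point $w_{\rm end}^k$.
\item[(2)] Using independent randomness, the coordinator obtains
$c=G(\bar w_{t_0})-\nabla F(\bar w_{t_0})$.
\item[(3)] It broadcasts
$\bar w_{t_1+1}=\sum_k\gamma_kw_{\rm end}^k-c\sum_{t=t_0}^{t_1}\eta_t$.
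\end{itemize}
With $c=0$ this is the algorithm of \cite{xiao}.

\begin{theorem}\label{th:conv}
Let Assumptions \ref{as:smooth}--\ref{as:layer} hold. For every $m\ge1$, each
round uses $O(K^2m+Km\log^2(mS))$ messages in expectation, and
\begin{equation}
\mE F^\circ(\bar w_{T+1})-F^\circ(w^\circ)\le
\frac{C\kappa}{\mu S}\Big(\Omega'+\frac{E\,\tau_m^2}{m}\Big).\label{eq:new}
\end{equation}
Here $C$ depends only on $B$, and
\[
\Omega'=\sigma^2\sum_k\gamma_k^2
+\frac{\kappa+\delta^2/\mu^2}{S}(E-1)^2(\sigma_L^2+\beta^2)
+\Big(\frac\zeta S\Big)^{3/2}\mu^2\zeta\|w_1-w^\circ\|^2.
\]
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{ap:conv}.
\end{IEEEproof}

Already for $m=1$ there is no error floor. The graph term decreases at least as
fast as $1/m$, and it vanishes once $m$ exceeds the ranks of the discarded blocks.
The theorem also contains the setting of (\ref{eq:old}).

\begin{corollary}
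Let arbitrary functions $F_k$ satisfy Assumptions
\ref{as:smooth}--\ref{as:grad}. Then plain FedAvg satisfies
$\mE F(\bar w_{T+1})-F^*\le C\kappa\Omega'/(\mu S)$ for an absolute constant $C$,
where $\Omega'$ is evaluated at $\delta=\beta=0$ and $w^\circ=w^*$.
\end{corollary}
\begin{IEEEproof}
Take $R_k=F_k$, $\phi_1=\phi_2=0$ and $A=0$. Then $c=0$ and $F^\circ=F$.
\end{IEEEproof}

In the corollary $\Omega'\le4\Omega$, and neither $\rho$ nor $\cD$ appears. The
missing relations therefore matter only when the benchmark is $F^\circ$.

\subsection{Optimal Communication for Every Graph}

Fix $K\ge2$, $B$, $L>\mu>0$ and the dimensions of $w$, $h_j$ and $x_j$, the last
being at least two. Call a model {\em admissible} if, for all attributes,
Assumptions \ref{as:smooth}, \ref{as:convex} and \ref{as:layer} hold and
$\|w^\circ\|\le1$.

A protocol may use shared randomness, unlimited local computation and any number
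of rounds, with all bits written on a common blackboard. Its cost is the expected
number of bits, maximized over the attributes. Let $\Bits_\eps(A)$ be the infimum
of the budgets within which every admissible model has a protocol whose output
satisfies $\mE F^\circ(\hat w)-F^\circ(w^\circ)\le\eps$ for all attributes.

\begin{theorem}\label{th:bits}
For every partitioned graph and every $\eps\in(0,1]$,
\[
\frac{m_\eps}{C\log^2(2/\eps)}-1\ \le\ \Bits_\eps(A)\ \le\
Cm_\eps\log^3(2/\eps)\log(2N/\eps).
\]
The constant $C$ depends only on the fixed parameters above, and not on the graph,
$N$ or $\eps$. The lower bound holds even if all parties know all of $A$. For the
upper bound, each server needs only its incident relations and the number
$m_\eps$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{ap:bits}.
\end{IEEEproof}

The converse covers any scheme based on exchanging models, embeddings, samples or
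sketches. It holds on the given graph, with only the model and the attributes
chosen adversarially.

\begin{remark}
Some use of the cross-server relations is unavoidable. For the instances
(\ref{eq:hard}) below, the local losses do not depend on the attributes. Take the
heaviest block, $y'=\mathbf1$ and $y=\pm\mathbf1$. By (\ref{eq:sign}), for one of
the two signs plain FedAvg has expected excess loss at least
$c_0^2\beta^2/(4LK^4)$ at any given $T$.
\end{remark}

\section{Analytical Examples}\label{sec:ex}

\subsubsection{Sparse Cross-server Relations}
Suppose the only off-diagonal entries form a matching of $n$ unit weights in
$A_{12}$, so that $\beta=n/N$. The weighted singular values are
$1/(N\sqrt{p_iq_i})$, and $\sum_i\sqrt{p_iq_i}\le1$. Hence
$\tau_m\ge(n-m+1)/N$, and $m_\eps$ has order $1+\min\{n,\beta^2/\eps\}$. On this
graph, the cheaper of sampling and complete exchange is optimal up to logarithms.

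\subsubsection{High-degree Entities}
Suppose every cross-server entry is at most $1/d$. Then
$\|A-\tilde A\|_F^2\le\beta N/d$, so
\[
\frac{\tau_m^2}{m}\le\frac{\beta N}{d\,m^2},\qquad
m_\eps\le1+\sqrt{\frac{\beta N}{d\,\eps}}.
\]
When $d$ is proportional to $N$, $\tilde O(\eps^{-1/2})$ bits suffice without any
further structure. This improves quadratically on the Monte Carlo rate.

\subsubsection{Decaying Spectra}
If $\varsigma_m(A_{kl})\le m^{-a}$ for all $k\ne l$, then (\ref{eq:unif}) gives
$m_\eps=O(\eps^{-1/(1+2a)})$. If all these blocks have rank at most $r$, then
$m_\eps\le r+1$ at every accuracy.

\section{Conclusion}\label{sec:con}

We have extended the convergence guarantee for federated GCN-based reasoning to
the optimum of the complete knowledge graph. The relation spectrum replaces the
adjacency divergence, and it determines the required communication for each graph
up to logarithmic factors. The results concern two smooth layers and strongly
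convex losses. We have not determined the optimal dependence on $K$, $\kappa$ or
the dimensions, and our messages carry no formal privacy guarantee.

\appendices
\section{Proof of Theorem \ref{th:est}}\label{ap:est}

Here $C$ denotes constants depending only on $B$. We may assume $\tau>0$ and
$K\ge2$.

\subsection{Key Lemma}
\begin{lemma}\label{le:res}
We have $\omega\le7N$ and
$\sum_i(\|r_i\|^2+\|r_i'\|^2+\|e_i\|^2)/b_i\le CN\tau^2$.
\end{lemma}

\subsection{Proof of Lemma \ref{le:res}}
Since $\sum\theta_{kl}\le2\tau$, we have $\sum_ib_i\le3N$. The column sums of $A$
are at most one, so $\sum_{i,l}\omega_{il}\le3N+N$. Thus $\omega\le7N$.

For $i\in\cV_k$, write $r_i=\sum_{l\ne k}r_{il}$, where $r_{il}$ comes from block
$(k,l)$. Applying (\ref{eq:fact}) to each coordinate gives
\[
\sum_{i\in\cV_k}\frac{\|r_{il}\|^2}{p_i^{kl}}
\le N^2\theta_{kl}^2\sum_{j\in\cV_l}q_j^{kl}\|x_j\|^2\le N^2\theta_{kl}^2.
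\]
By Cauchy--Schwarz and the definition of $b_i$,
\[
\|r_i\|^2\le\frac{\tau b_i}{N}\sum_{l\ne k}
\frac{\|r_{il}\|^2}{\theta_{kl}p_i^{kl}}.
\]
Therefore $\sum_i\|r_i\|^2/b_i\le\tau N\sum\theta_{kl}\le2N\tau^2$. The same
argument applies to $r'$, because $\|\hat z_j\|\le1+B$. Finally,
$\|e_i\|\le C\|r_i\|$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:est}}
Conditionally on $i$,
\[
\mE U=(Ae)_i,\qquad \mE\|U\|^2=\omega_i\sum_jA_{ij}\|e_j\|^2/b_j.
\]
Put $v_i=\|r_i'\|^2+\mE[\|U\|^2\mid i]$. Using $\omega_i\ge b_i$, the column sums
and Lemma \ref{le:res}, we obtain
\begin{equation}
\sum_iv_i/\omega_i\le CN\tau^2.\label{eq:v}
\end{equation}

Since $(Az)_i=\hat a_i'+r_i'+(Ae)_i$, identity (\ref{eq:chain}) reads
$\nabla F^\circ=G_0+N^{-1}\sum_if_i((Ae)_i)$. The levels telescope, so
$\mE Z=N^{-1}\sum_i\mE[f_i(\bar U_\nu)\mid i]$. Each $f_i$ is $C$-Lipschitz.
Hence
\[
\|\mE G-\nabla F^\circ\|\le\frac{C2^{-\nu/2}}N\sum_i\sqrt{v_i}
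\le\frac{C2^{-\nu/2}}N\Big(\omega\sum_i\frac{v_i}{\omega_i}\Big)^{1/2}
\le C2^{-\nu/2}\tau.
\]

We have $\|\Delta_0\|\le C(\|r_i'\|+\|\bar U_0\|)$, and
$\mE[\|\bar U_\ell-\bar U_{\ell-1}\|^2\mid i]\le2^{-\ell}v_i$ for $\ell\ge1$.
So $\mE[\|\Delta_\ell\|^2\mid i]\le C2^{-\ell}v_i$ for all $\ell$. By
(\ref{eq:v}),
\[
\mE\|Z\|^2=\frac\omega{N^2}\sum_i\frac1{\omega_i}\sum_{\ell=0}^\nu
2^{\ell+1}\mE[\|\Delta_\ell\|^2\mid i]\le C\nu\tau^2.
\]
Averaging $m\nu$ probes gives the variance bound.

The low-rank pass takes $O(K^2m)$ messages. A probe takes $O(K)$ messages to start
and $O(K)$ for each copy of $U$, and it uses $(\nu+1)/2$ copies in expectation.
This gives the stated cost. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:conv}}\label{ap:conv}

\subsection{Key Lemma}
\begin{lemma}\label{le:step}
Fix points $y,w^1,\dots,w^K$, a vector $\chi$ and $0<\eta\le1/(2L)$. Put
$\bar g=\sum_k\gamma_k\nabla F_k^\circ(w^k)$ and
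$\Xi=\sum_k\gamma_k\|w^k-y\|^2$. If $\mE\xi=0$ and
$y^+=y-\eta(\bar g+\chi+\xi)$, then
\[
\Big(1+\frac{\mu\eta}2\Big)\mE\|y^+-w^\circ\|^2\le
\Big(1-\frac{3\mu\eta}4\Big)\|y-w^\circ\|^2
+2\eta^2\mE\|\xi\|^2+5\eta L\Xi+\frac{2\eta}\mu\|\chi\|^2.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{le:step}}
Expand $F_k^\circ$ at $w^k$, using smoothness at $y^+$ and strong convexity at
$w^\circ$. We also use
\[
\|y^+-w^k\|^2\le2\|y^+-y\|^2+2\|y-w^k\|^2,\qquad
\|w^\circ-w^k\|^2\ge\tfrac34\|w^\circ-y\|^2-3\|y-w^k\|^2.
\]
Averaging over $k$ gives
\[
\frac\mu2\|y^+-w^\circ\|^2\le F^\circ(y^+)-F^\circ(w^\circ)
\le\langle\bar g,y^+-w^\circ\rangle+L\|y^+-y\|^2+\frac{5L}2\Xi
-\frac{3\mu}8\|y-w^\circ\|^2.
\]
Multiply by $2\eta$ and substitute
\[
2\eta\langle\bar g+\chi+\xi,y^+-w^\circ\rangle
=\|y-w^\circ\|^2-\|y^+-w^\circ\|^2-\|y^+-y\|^2.
\]
The coefficient of $\|y^+-y\|^2$ is then $2\eta L-1\le0$. The lemma follows from
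\[
-2\eta\,\mE\langle\xi,y^+-w^\circ\rangle=2\eta^2\mE\|\xi\|^2,\qquad
-2\eta\langle\chi,y^+-w^\circ\rangle\le
\frac{\mu\eta}2\|y^+-w^\circ\|^2+\frac{2\eta}\mu\|\chi\|^2.
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:conv}}
Let $H_k=F_k^\circ-F_k$, $H=F^\circ-F$ and $\beta_i=\sum_j(A-\tilde A)_{ij}$.
Replacing $A$ by $\tilde A$ changes $z_j$ by at most $C\beta_j$. It therefore
changes the argument of $\Psi_i$ in (\ref{eq:chain}) by at most
$C(\beta_i+\sum_jA_{ij}\beta_j)$. Averaging over $i$ gives
$\|\nabla H\|\le C\beta$.

In a given round, let $\bar c$ be the mean of $c$ conditional on the history before
the round. Theorem \ref{th:est} and $\tau_m\le\beta$ give
\begin{equation}
\|\bar c-\nabla H(\bar w_{t_0})\|^2\le\frac{C\tau_m^2}{mS},\qquad
\|\bar c\|\le C\beta,\qquad
\mE\|c-\bar c\|^2\le\frac{C\tau_m^2}m.\label{eq:c}
\end{equation}
Define virtual iterates by
\[
y_{t_0}=\bar w_{t_0},\qquad
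y_t^+=y_t-\eta_t\Big(\sum_k\gamma_kg_t^k+\bar c\Big),\qquad
y_{t+1}=y_t^+\quad(t<t_1).
\]
The next round starts at
\begin{equation}
y_{t_1+1}=\bar w_{t_1+1}=y_{t_1}^+-(c-\bar c)\sum_{t=t_0}^{t_1}\eta_t.
\label{eq:end}
\end{equation}

Conditionally on the past, Lemma \ref{le:step} applies at step $t$ with
$\chi_t=\bar c-\sum_k\gamma_k\nabla H_k(w_t^k)$. The noise satisfies
$\mE\|\xi_t\|^2\le\bar\sigma^2:=\sigma^2\sum_k\gamma_k^2$. Since $E\le\zeta$, we
have $\eta_{t_0}\le2\eta_t$, and so
$\mE\|w_t^k-\bar w_{t_0}\|^2\le4\eta_t^2(E-1)^2\sigma_L^2$. With
$\Gamma=(E-1)^2(\sigma_L^2+\beta^2)$, this and (\ref{eq:c}) imply
\[
\mE\Xi_t\le C\eta_t^2\Gamma,\qquad
\mE\|\chi_t\|^2\le C\delta^2\eta_t^2\Gamma+\frac{C\tau_m^2}{mS}.
\]

Put $s=\zeta+t$ and $\Pi_t=s(s-1)^{3/2}\mE\|y_t-w^\circ\|^2$. Multiply the lemma by
$s^{5/2}$, and use $\mu\eta_t=2/s$ and $1-\frac3{2s}\le(1-\frac1s)^{3/2}$. We get
\[
(s+1)s^{3/2}\mE\|y_t^+-w^\circ\|^2\le\Pi_t+\frac C{\mu^2}
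\Big(s^{1/2}\bar\sigma^2+s^{-1/2}\Big(\kappa+\frac{\delta^2}{\mu^2}\Big)\Gamma
+s^{3/2}\frac{\tau_m^2}{mS}\Big).
\]
For $t<t_1$ the left side is $\Pi_{t+1}$. In (\ref{eq:end}), the vector $c-\bar c$
has mean zero given all local steps of the round. Also
$\zeta+t_1+1\le2(\zeta+t)$ throughout the round. Aggregation therefore adds to
$\Pi_{t_1+1}$ at most
\[
(\zeta+t_1+1)^{5/2}\,E\sum_{t=t_0}^{t_1}\eta_t^2\,\frac{C\tau_m^2}m
\le\frac{CE\tau_m^2}{\mu^2m}\sum_{t=t_0}^{t_1}(\zeta+t)^{1/2}.
\]
Summing over all steps and dividing by $S^{5/2}$ yields
\[
\mE\|\bar w_{T+1}-w^\circ\|^2\le2\Big(\frac\zeta S\Big)^{5/2}\|w_1-w^\circ\|^2
+\frac C{\mu^2S}\Big(\bar\sigma^2+\frac{\kappa+\delta^2/\mu^2}S\Gamma
+\frac{E\tau_m^2}m\Big).
\]
Multiplying by $L/2$ and using smoothness proves (\ref{eq:new}). The message count
follows from Theorem \ref{th:est}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:bits}}\label{ap:bits}

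Constants may now depend on all the parameters fixed before the theorem.

\subsection{Key Lemmas}

\begin{lemma}[Chakrabarti and Regev \cite{cr}]\label{le:gh}
Two parties hold $g,g'\in\{-1,1\}^n$, respectively, with
$|\langle g,g'\rangle|\ge\sqrt n$. Any public-coin protocol that finds the sign of
$\langle g,g'\rangle$ with probability at least $2/3$ on every such input uses at
least $c_1n$ bits in the worst case. Here $c_1>0$ is absolute.
\end{lemma}

The next lemma finds an $n$-dimensional inner product inside any block with
$\tau_{4n}(M)>0$, while controlling every individual entity.

\begin{lemma}\label{le:embed}
Let $\lambda=\tau_{4n}(M)>0$. There are disjoint finite sets $J_1,\dots,J_n$ and
vectors $u_a,v_a$, indexed by their union, such that
\begin{itemize}
\item[(i)] $u_a^TMv_{a'}=0$ whenever $a\ne a'$;
\item[(ii)] $\sum_{a\in J_b}u_a^TMv_a=\lambda$ for each $b$;
\item[(iii)] $\sum_au_a(i)^2\le9n$ and $\sum_av_a(j)^2\le9n$ for every row $i$ and
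column $j$.
\end{itemize}
\end{lemma}

\subsection{Proof of Lemma \ref{le:embed}}
Call a pair $(U,V)$ of matrices with $4n$ columns {\em feasible} if
$U^TMV=\lambda I_{4n}$. Write $U_i$ and $V_j$ for their rows.

Fix positive probability vectors $p,q$. The top $4n$ singular values
$\varsigma_a$ of $D_p^{-1/2}MD_q^{-1/2}$ are at least $\lambda$. Multiply the
corresponding left singular vectors by $\sqrt{\lambda/\varsigma_a}\,D_p^{-1/2}$ and
the right ones by $\sqrt{\lambda/\varsigma_a}\,D_q^{-1/2}$. This gives a feasible
pair with
\begin{equation}
\sum_ip_i\|U_i\|^2+\sum_jq_j\|V_j\|^2\le8n.\label{eq:avg}
\end{equation}

{\em From averages to individual rows.}
Let $\mathcal C$ be the convex hull of the vectors
$((\|U_i\|^2)_i,(\|V_j\|^2)_j)$ over all feasible pairs. We claim that
$\mathcal C$ contains a vector with all entries below $9n$. Otherwise, separating
$\mathcal C$ from this open orthant gives a probability vector $\pi$, on rows and
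columns together, with $\langle\pi,z\rangle\ge9n$ for all $z\in\mathcal C$. Choose
positive probability vectors $p,q$ that dominate $0.9\pi$ on the rows and on the
columns, respectively. Then (\ref{eq:avg}) gives $z\in\mathcal C$ with
$\langle\pi,z\rangle\le8n/0.9<9n$, a contradiction.

Hence there are finitely many feasible pairs $(U^s,V^s)$ and convex weights
$\alpha_s$ such that all squared row norms of
\[
\mathbf U=[\sqrt{\alpha_1}U^1,\sqrt{\alpha_2}U^2,\dots],\qquad
\mathbf V=[\sqrt{\alpha_1}V^1,\sqrt{\alpha_2}V^2,\dots]
\]
are at most $9n$.

{\em The mixture retains a large spectral tail.}
The square matrix $X=\mathbf U^TM\mathbf V$ has diagonal blocks
$\alpha_s\lambda I_{4n}$. Let $X'$ be its singular value decomposition truncated to
$n$ terms. Each diagonal block of $X'$ has a kernel of dimension at least $3n$. So
the corresponding block of $X-X'$ has nuclear norm at least $3n\alpha_s\lambda$.
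Deleting off-diagonal blocks cannot increase the nuclear norm, since it is an
average of conjugations by block sign matrices. Therefore
\begin{equation}
\sum_{a>n}\varsigma_a(X)=\|X-X'\|_*\ge3n\lambda.\label{eq:tail}
\end{equation}

{\em Grouping.}
Multiply $\mathbf U$ and $\mathbf V$ on the right by orthogonal matrices so that
$X$ becomes diagonal, with entries $\varsigma_a(X)$. Row norms do not change, so
the new columns $u_a,v_a$ satisfy (i) and (iii).

If $\varsigma_n(X)\ge\lambda$, take $J_b=\{b\}$. Otherwise every term in
(\ref{eq:tail}) is below $\lambda$, and greedy grouping gives $n$ disjoint sets
with sums in $[\lambda,2\lambda)$. In both cases, scale down the $u_a$ of each group
until (ii) holds, and discard the unused columns. \hfill$\blacksquare$

\subsection{Proof of the Lower Bound}
Let $\mu_0=(L+\mu)/2$ and $c_0=\min\{(L-\mu)/2,1\}$. We use scalar $w$ and $h_j$ and
attributes $x=(x^{(1)},x^{(2)})$. Larger dimensions follow by padding. Take
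\[
R_k(w)=\tfrac12\mu_0w^2,\qquad \phi_1(w,x,a)=x^{(2)},\qquad
\phi_2(w,x,a)=-c_0x^{(1)}a\sin w.
\]
For all attributes, each $F_k$ and $F_k^\circ$ has second derivative in
$[\mu_0-c_0,\mu_0+c_0]\subseteq[\mu,L]$. Also $|w^\circ|\le c_0/\mu_0\le1$, and
Assumption \ref{as:layer} holds. The model is thus admissible.

Consider a block $M=A_{kl}/N$ with $k\ne l$, and vectors $y,y'$ with entries in
$[-1,1]$. Give $i\in\cV_k$ the attribute $(y_i,0)$, give $j\in\cV_l$ the attribute
$(0,y_j')$, and give all other entities zero. Then
\begin{equation}
F^\circ(w)=\tfrac12\mu_0w^2-c_0\vartheta\sin w,\qquad \vartheta=y^TMy'.
\label{eq:hard}
\end{equation}
The derivative at zero is $-c_0\vartheta$. By convexity and smoothness,
\begin{equation}
\vartheta\hat w\le0\quad\Longrightarrow\quad
F^\circ(\hat w)-F^\circ(w^\circ)\ge F^\circ(0)-F^\circ(w^\circ)
\ge\frac{c_0^2\vartheta^2}{2L}.\label{eq:sign}
\end{equation}

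Set
\[
\Lambda^2=36\ln\frac{640}{\sqrt\eps},\qquad
Q=\Big\lceil K^4\Big(1+\frac{80L\Lambda^4}{c_0^2}\Big)\Big\rceil,\qquad
n=\Big\lfloor\frac{m_\eps-1}{4Q}\Big\rfloor.
\]
Then $m_\eps\le4Q(n+1)$ and $Q\le C\log^2(2/\eps)$. If $n=0$, the claim holds for
large enough $C$.

Otherwise $4Qn<m_\eps$, so $\tau_{4n}^2\ge\tau_{4Qn}^2>4Qn\eps$. Choose a block
with $\lambda=\tau_{4n}(M)\ge\tau_{4n}/K^2$. It satisfies
\begin{equation}
\lambda^2/n>(1+80L\Lambda^4/c_0^2)\,\eps.\label{eq:lam}
\end{equation}

Given inputs $g,g'$ as in Lemma \ref{le:gh}, the two parties draw public
independent uniform signs $\xi_a$. Using Lemma \ref{le:embed}, they form
\[
Y=\frac1{\sqrt n}\sum_{b=1}^ng_b\sum_{a\in J_b}\xi_au_a,\qquad
Y'=\frac1{\sqrt n}\sum_{b=1}^ng_b'\sum_{a\in J_b}\xi_av_a.
\]
By (i) and (ii), $Y^TMY'=\lambda\langle g,g'\rangle/n$ for every choice of signs.
By (iii), each coordinate of $Y$ and $Y'$ is a Rademacher sum of variance at most
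$9$. It therefore has fourth moment at most $243$, and its absolute value exceeds
$\Lambda$ with probability at most $2e^{-\Lambda^2/18}$.

Let $y_i=Y_i\mathbf 1\{|Y_i|\le\Lambda\}/\Lambda$, and define $y'$ likewise. Since
$M\ge0$ and $\sum M_{ij}\le1$, applying Cauchy--Schwarz to each term gives
\[
\mE\big|\Lambda^2\vartheta-Y^TMY'\big|\le\sqrt{243}\cdot2e^{-\Lambda^2/36}
\le\frac{\sqrt\eps}{20}\le\frac\lambda{20\sqrt n}.
\]
With probability at least $0.9$, then, $\vartheta$ has the sign of
$\langle g,g'\rangle$ and $|\vartheta|\ge\lambda/(2\Lambda^2\sqrt n)$. On this
event, (\ref{eq:lam}) shows that the right side of (\ref{eq:sign}) exceeds
$10\eps$.

Take any protocol for this model with accuracy $\eps$ and cost $\mathsf b$. The
second party simulates server $l$, and the first simulates everyone else. They
abort if the transcript would exceed $10\mathsf b$ bits. Otherwise the first party
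announces the sign of $\hat w$.

Conditionally on the signs $\xi_a$, Markov's inequality bounds the probability of
aborting by $0.1$. It also bounds the probability of excess loss above $10\eps$ by
$0.1$. The answer is therefore correct with probability at least $0.7$.
Lemma \ref{le:gh} gives $10\mathsf b+1\ge c_1n$. Together with
$m_\eps\le4Q(n+1)$, this proves the lower bound. \hfill$\blacksquare$

\subsection{Proof of the Upper Bound}
Use the estimator with $m=m_\eps$, $\tau=\sqrt{m\eps}\ge\tau_m$ and
$\nu=\lceil\log_2(2m)\rceil$. Proposition \ref{pr:basic}(c) gives $\tau\le\sqrt2$,
$2^\nu\le4N$ and $\nu\le C\log(2/\eps)$. By Theorem \ref{th:est},
\begin{equation}
\mE\|G(w)-\nabla F^\circ(w)\|^2\le C\eps,\label{eq:mse}
\end{equation}
using $Cm_\eps\log^2(2/\eps)$ messages in expectation.

{\em Finite precision.}
All transmitted weights are multiples of $1/K$ and are at most $7N$. Weights and
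indices can thus be sent exactly, with $O(\log(2N))$ bits each. The coordinator
evaluates the public regularizers itself. Round every other transmitted number to
within $\varrho\le1$.

The random choices of the estimator depend only on the graph and the weights. We
may therefore use the same choices in the exact and the rounded executions. Given
these choices, the computation consists of a bounded number of stages. Each stage
either applies the bounded Lipschitz maps $\Phi_j,\Psi_i$ or is linear. Every
linear stage has norm at most $(2N)^C$, because
\[
\|W\|_{\rm op}\le1,\quad
\|P\|_{\rm op}=\|\hat A_{kl}\|_{\rm op}\le1+2N\tau,\quad
1\le b_i\le\omega_i\le7N,\quad 2^\nu\le4N.
\]
So all transmitted numbers are at most $(2N)^C$ in absolute value, and rounding
changes $G$ by at most $(2N)^C\varrho$. Choosing $\varrho=\sqrt\eps\,(2N)^{-C}$
preserves (\ref{eq:mse}) and takes $C\log(2N/\eps)$ bits per message.

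{\em Optimization.}
Start at $w=0$. In each round the coordinator projects $w-G(w)/L$ onto the unit
ball, rounds the result to within $\sqrt\eps$, and broadcasts it as $w^+$. The map
$w\mapsto w-\nabla F^\circ(w)/L$ is a $(1-1/\kappa)$-contraction that fixes
$w^\circ$. By Minkowski's inequality,
\[
\big(\mE\|w^+-w^\circ\|^2\big)^{1/2}\le
(1-1/\kappa)\big(\mE\|w-w^\circ\|^2\big)^{1/2}+C\sqrt\eps.
\]
After $\lceil\kappa\ln(2/\eps)\rceil$ rounds, the expected excess loss is at most
$C'\eps$ for some integer constant $C'$. Run the protocol with $\eps/C'$ in place of
$\eps$, taking $m=\min\{N,C'm_\eps\}$. This $m$ is at least $m_{\eps/C'}$ by
Proposition \ref{pr:basic}(c), and the estimates above remain valid for it. The
upper bound follows. \hfill$\blacksquare$

\end{document}
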